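# The Worst-Case Cost of Constraint Generation for the Probable Least Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harris, Prasad and Trockman assign credit for AI-generated content by solving the least-core linear program with constraint generation (CG). Their sampling oracle spends LLM calls on random coalitions and keeps only those that are currently underpaid. We determine the worst-case cost of this method up to a factor of $\log(1/\delta)$. With $n$ creators, $O(n\log(1/\delta)/\delta^2)$ calls and $O(n\log(1/\delta)/\delta)$ rounds suffice, with probability $0.9$, to reach an iterate whose violation probability is at most $\delta$. Our main result is that $\Omega(n/\delta^2)$ calls and $\Omega(n/\delta)$ rounds can be necessary when $\delta$ is small and $n\ge\mathrm{polylog}(1/\delta)$. The lower bound uses monotone binary rewards and a non-uniform sampling distribution, and it holds for every tie-breaking rule. One-shot sampling is known to need only $O(n/\delta)$ calls, so CG can be worse than this baseline by a factor of order $1/\delta$.

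## 1 Introduction

When a language model answers a question from $n$ retrieved documents, the platform may want to divide the resulting reward among their creators. Harris, Prasad and Trockman [1] propose to use the *least core*, which minimizes the largest amount by which any coalition of creators is underpaid. Evaluating a coalition means running the model on its documents and grading the answer. The relevant cost is therefore the number of evaluations, or *calls*.

The practical algorithm of [1] is constraint generation. It solves the least-core linear program (LP) on a few coalitions, samples coalitions until it finds an underpaid one, adds that coalition, and solves again. They prove that when the sampling oracle accepts an allocation, it is likely to violate at most a $\delta$ fraction of the constraints. Their experiments show substantial savings over the one-shot sampling method of Yan and Procaccia [2]. They give no bound on the time until acceptance, and remark that polynomial round bounds are generally unavailable for CG. This leaves the following question.

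> **Q:** *How many calls does sampling-based constraint generation need, and is it guaranteed to do as well as one-shot sampling?*

We first show that the algorithm does have a polynomial bound. For every game and every sampling distribution, it finishes after $\widetilde O(n/\delta)$ rounds and $\widetilde O(n/\delta^2)$ calls with high probability.

We then show that neither bound can be improved by more than logarithmic factors, provided $\delta$ is small and $n\ge\mathrm{polylog}(1/\delta)$. The hard games are monotone and binary. The bound on calls survives singleton seeding and any choice among optimal LP solutions. It also survives random seeds and batches of up to $n/(\delta\,\mathrm{polylog}(1/\delta))$ coalitions, which is nearly the entire one-shot budget. A variant with a small prescribed seed shows that a better stopping rule would not help.

| Method | Worst-case calls, constant success probability |
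|---|---|
| One-shot sampling | $O(n/\delta)$ (known; Proposition 2.3) |
| Ellipsoid method with sampling oracle | $\widetilde O(n^2/\delta)$ [1] |
| CG with sampling oracle, upper bound | $O(n\log(1/\delta)/\delta^2)$ (Theorem 3.1) |
| CG with sampling oracle, lower bound | $\Omega(n/\delta^2)$ in the range above (Theorem 4.1) |

In the hard game, most of the probability is divided among $\Theta(1/\delta)$ groups of coalitions, and the LP needs $\Omega(n)$ samples from a group to satisfy most of it. A clock built into the game makes only one group underpaid at a time. CG discards its samples from all other groups, so it spends $\Omega(n/\delta)$ calls on each of $\Omega(1/\delta)$ groups in turn. One-shot sampling collects all the groups at once. The main work is to build a clock that has $\Theta(1/\delta)$ positions and never stalls, using only $\mathrm{polylog}(1/\delta)$ creators and binary values.

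### 1.1 Related Work

Learning stable allocations from sampled coalitions is studied in [2, 3, 4]. Kera, Yamauchi and Nagarajan [5] examine empirically how sampling and tie-breaking affect least-core payoffs. The one-shot bound quoted in [1] is $O(n/\delta^2)$. The sharper $O(n/\delta)$ follows from the sampling lemma of randomized linear programming and scenario optimization [6, 7, 8]. Repetitive scenario design [9] also alternates solving and testing, but it solves a freshly sampled problem each time.

Exponential lower bounds are known for Kelley's cutting-plane method [10] and for the double oracle algorithm [11]. Those results use exact oracles, and Theorem 3.1 rules out such behavior for the sampling oracle when $1/\delta$ is polynomial. Binary counters are standard in LP lower bounds. The idea of using long chains of random events to control a counter's timing comes from Friedmann, Hansen and Zwick [12], who apply it to randomized simplex pivoting. CG differs from pivoting because every constraint it adds remains in force.

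Our upper bound is closest to a result of Bhatia [13]. He shows that any consistent learner for a finite class $\mathcal H$ reaches error $\delta$ after $O(\log|\mathcal H|/\delta)$ random counterexamples, with constant probability. Block, Rakhlin and Shetty [14] prove related bounds for empirical risk minimization on adaptively chosen distributions. Theorem 3.1 is a batched VC-dimension analogue of Bhatia's bound, and its proof adapts classical double sampling [15]. A lower bound for some badly chosen consistent learner would not answer our question, since CG optimizes a fixed objective.

## 2 Setting and Background

Let $N=\{1,\dots,n\}$ be the set of creators. A *game* is a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. It plays the role of the estimate $\widehat v$ in [1]. A game is *binary* if it takes values in $\{0,1\}$, and coalitions of value one are then *winning*. It is *monotone* if adding creators never lowers the value.

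Write $\Delta$ for the probability simplex on $N$ and $u(S)=\sum_{i\in S}u_i$. Logarithms are natural unless a base is shown. For a family $\mathcal S$ of coalitions, the restricted least-core LP is
$$\mathrm{LP}(\mathcal S):\qquad \min\{\varepsilon:\ u\in\Delta,\ \varepsilon\ge0,\ u(S)+\varepsilon\ge v(S)\ \text{ for all }S\in\mathcal S\}.$$
Its *egalitarian* solution is the optimal solution that minimizes $\|u\|_2$. Let $\varepsilon^*$ be the value of $\mathrm{LP}(2^N)$.

**Definition 2.1 (Violation probability).** Fix a distribution $\mathcal D$ over coalitions. Let
$$A(u,\varepsilon)=\{S:u(S)+\varepsilon<v(S)\},\qquad \mathrm{viol}(u,\varepsilon)=\mathcal D(A(u,\varepsilon)).$$
An allocation $u$ is in the *$\delta$-probable least core* if $\mathrm{viol}(u,\varepsilon^*)\le\delta$.

An optimal solution $(u,\varepsilon)$ of a restricted LP has $\varepsilon\le\varepsilon^*$. Hence $\mathrm{viol}(u,\varepsilon)\le\delta$ certifies membership in the $\delta$-probable least core. This is the condition that the sampling oracle tests.

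**Definition 2.2 (Sampling-based CG).** Start from a seed family $\mathcal S^1$ and fix a batch size $B\ge1$. In *step* $t$:

1. Choose an optimal solution $(u^t,\varepsilon^t)$ of $\mathrm{LP}(\mathcal S^t)$.
2. Draw $B$ fresh coalitions from $\mathcal D$ and evaluate them.
3. Add those that lie in $A(u^t,\varepsilon^t)$ to obtain $\mathcal S^{t+1}$.

The *tie-breaking rule* in item 1 may use $v$, $\mathcal D$, the past and private randomness, but not future samples. The step is *$\delta$-bad* if $\mathrm{viol}(u^t,\varepsilon^t)>\delta$.

Algorithms 1 and 2 of [1] together form the case $B=1$ with egalitarian tie-breaking. We call this the *HPT algorithm*. One of its *rounds* lasts until a coalition is added, or until $m$ consecutive samples are satisfied. In the latter case the oracle *accepts* and the algorithm stops. For a cap of $T$ rounds and failure probability $\gamma$, [1] prescribes $m\ge\log(T/\gamma)/\delta$. The probability of accepting an iterate with violation above $\delta$ is then at most $T(1-\delta)^m\le\gamma$.

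Our benchmark is the following instance of the sampling lemma [6, 7, 8]. All proofs are in the appendices.

**Proposition 2.3.** If $\mathcal S$ consists of $M$ independent samples from $\mathcal D$, the egalitarian solution of $\mathrm{LP}(\mathcal S)$ has expected violation at most $n/(M+1)$. In particular, $\lceil10n/\delta\rceil$ calls give violation at most $\delta$ with probability at least $0.9$.

## 3 An Upper Bound for Constraint Generation

We begin by bounding the total work done in $\delta$-bad steps, even if the process is never stopped.

**Theorem 3.1.** Let $\delta,\gamma\in(0,1/2]$ and $\Lambda=n\log(1/\delta)+\log(1/\gamma)$. Fix any game, distribution, seed, batch size and tie-breaking rule. With probability at least $1-\gamma$, the $\delta$-bad steps together make $O(B/\delta+\Lambda/\delta^2)$ calls and add $O(B+\Lambda/\delta)$ coalitions.

Each iterate satisfies the samples kept from earlier violation sets. Its own violation set therefore has small total overlap with theirs. A probability space has room for only so many sets of mass $\delta$ with small overlaps.

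**Corollary 3.2.** Let $m\ge2$ and $\gamma\in(0,1/2]$. Without a round cap, the HPT algorithm accepts within $O(m(n+\log(1/\gamma)))$ rounds with probability at least $1-\gamma$.

Thus the prescription of [1] can be met with $m=\Theta(\log(n/(\delta\gamma))/\delta)$ and $T=\Theta(m(n+\log(1/\gamma)))$. With probability at least $1-2\gamma$, the algorithm then returns an allocation in the $\delta$-probable least core after $\widetilde O(n/\delta)$ rounds and $\widetilde O(n/\delta^2)$ calls.

## 4 A Lower Bound for Binary Value Functions

Our main theorem shows that the quadratic dependence on $1/\delta$ is a property of the algorithm.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following holds. Let
$$0<\delta\le c,\qquad n\ge\log^C(1/\delta),\qquad 1\le B\le Z:=\frac{n}{\delta\log^C(1/\delta)}.$$

**(a)** There are a monotone binary game on $n$ creators and a distribution $\mathcal D$ with the following property. Let the seed be empty, or all singletons, or a fixed number at most $Z$ of independent samples from $\mathcal D$. Under every tie-breaking rule, with probability at least $0.9$, CG evaluates at least $cn/\delta^2$ distinct coalitions before its first step that is not $\delta$-bad. If $B=1$, it also adds at least $cn/\delta$ coalitions before that step.

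**(b)** There are a monotone binary game on $n$ creators, a distribution, and a seed of at most $\log^C(n/\delta)$ winning coalitions with the following property. Under every tie-breaking rule, with probability at least $0.9$, the same counts are reached before the first step satisfying
$$\mathrm{viol}(u^t,\varepsilon^*+\zeta)\le\delta,\qquad\text{where }\zeta=\frac1{\sqrt n\,\log^C(n/\delta)}.$$

The theorem counts distinct coalitions, so memoizing $v$ does not avoid the cost. Part (b) says that the early iterates lie outside the $\delta$-probable least core itself, even with additive slack $\zeta$. No stopping rule can repair that run.

**Corollary 4.2.** Run the HPT algorithm with $m\ge\log(T/\gamma)/\delta$ on the instance of Theorem 4.1(a) for $B=1$, from any of the seeds listed there. With probability at least $0.9-\gamma$, it does not accept before making $cn/\delta^2$ calls and completing $cn/\delta$ rounds.

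Both restrictions on $n$ and $B$ are needed in some form. There are only $2^n$ coalitions, so the conclusion requires $n=\Omega(\log(1/\delta))$. Also, with an empty seed, the first egalitarian iterate underpays every winning coalition except $N$. For binary games, a first batch of size $\lceil10n/\delta\rceil$ is therefore one-shot sampling.

### 4.1 Small Prices from Binary Values

Suppose $v$ is binary and $\mathcal S$ contains a winning coalition. The substitution $x=u/(1-\varepsilon)$ identifies the optimal solutions of $\mathrm{LP}(\mathcal S)$ with those of the covering program
$$V(\mathcal S)=\min\{x(N):\ x\ge0,\ x(S)\ge1\ \text{ for all winning }S\in\mathcal S\}.\tag{1}$$
Here $1-\varepsilon=1/V(\mathcal S)$, and a winning coalition is violated exactly when $x(S)<1$.

Every creator has unit cost in (1). The following gadget introduces smaller costs. A *price gadget of length $h$* attached to a creator $w$ has new creators $f_k,f'_k$ for $k\le h+1$ and $g_k$ for $k\le h$. Its coalitions are $\{w,f_1,f'_1\}$ and, for $1\le k\le h$,
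$$\{f_k,f'_k,g_k\},\qquad\{f_k,g_k,f_{k+1},f'_{k+1}\},\qquad\{f'_k,g_k,f_{k+1},f'_{k+1}\}.$$

**Lemma 4.3.** Given $x(w)\ge0$, the least total payment to the new creators that pays each gadget coalition at least one is $h+2^{-h}(1-x(w))_+$.

### 4.2 The Game

Choose $K=2^L$ with $1/(16\delta)<K\le1/(8\delta)$, and set
$$r=L^4,\qquad J=Lr,\qquad q=2\lfloor n/8\rfloor.$$
Let $h_0=0$ for part (a) of Theorem 4.1, and $h_0=\lceil\log_2n\rceil$ for part (b).

**Bits.** Each $j\in[J]$ has two creators, $j^0$ and $j^1$. An assignment $\xi\in\{0,1\}^J$ pays one to $j^{\xi_j}$ and zero to the other creator. Its *display* is $(\xi_r,\xi_{2r},\dots,\xi_{Lr})$. For a binary string $\pi$ of length at most $L$, let
$$Q_\pi=\{(\ell r)^{1-\pi_\ell}:1\le\ell\le|\pi|\}.$$
An assignment pays $Q_\pi$ zero if its display starts with $\pi$, and at least one otherwise.

**Workers.** There are $2q$ creators $(i,\pm1)$, for $i\in[q]$. Those with $i\le q/2$ form $P_1$, and the others form $P_2$. There are also two *banks*, $b_1$ and $b_2$. For $\sigma\in\{\pm1\}^q$, let $R_\sigma=\{(i,\sigma_i):i\in[q]\}$.

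We list three kinds of coalitions.

1. The **scaffold** $\mathcal G$ contains all pairs $\{j^0,j^1\}$ and the sets $P_1\cup\{b_1\}$ and $P_2\cup\{b_2\}$. It also contains a price gadget of length $h_0+2j$ attached to each $j^0$, and one of length $h_0+2(J+1)$ attached to each bank.
2. Each string $\pi$ with $|\pi|<L$ has a **timer** $T_{\pi,1},\dots,T_{\pi,r}$. Writing $j=|\pi|r+a$, we set
$$T_{\pi,a}=\begin{cases}Q_\pi\cup\{j^1\},&a=1,\\ Q_\pi\cup\{(j-1)^0,j^1\},&a\ge2.\end{cases}$$
3. Each $\theta\in\{0,1\}^L$ has a **work group**, consisting of $W_{\theta,\sigma}=Q_\theta\cup R_\sigma$ for all $\sigma\in\{\pm1\}^q$.

A coalition wins if it contains a listed coalition. Creators left over belong to no listed coalition. The game is monotone and binary.

A family $\mathcal S$ determines an assignment $\xi(\mathcal S)$, one block of $r$ bits at a time. If the display bits fixed so far are $\pi$, set bit $|\pi|r+a$ to one exactly when $T_{\pi,1},\dots,T_{\pi,a}\in\mathcal S$. Call a timer *complete* if all its coalitions are in $\mathcal S$. Three facts follow directly from the definition.

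- **(F1)** If $\pi$ is a proper prefix of the display, the next display bit is one exactly when timer $\pi$ is complete.
- **(F2)** The assignment pays $T_{\pi,a}$ less than one exactly when the display starts with $\pi0$ and $T_{\pi,a}$ is the first coalition of its timer missing from $\mathcal S$.
- **(F3)** If bit $j$ is one, then $\mathcal S$ contains a coalition made of $j^1$ and creators of distinct earlier bits, all of which the assignment pays zero.

The prices force the LP to follow this assignment.

**Lemma 4.4.** Let $\mathcal S\supseteq\mathcal G$ be a family of listed coalitions, let $\theta$ be the display of $\xi(\mathcal S)$, and let $x$ be any optimal solution of (1).

1. The solution $x$ pays the bit creators according to $\xi(\mathcal S)$.
2. $V_0\le V(\mathcal S)\le V_0+2^{-h_0}$, where $V_0=O(J(J+h_0))$ does not depend on $\mathcal S$.
3. Suppose some $z\in\mathbb R^q$ with $\|z\|_2\le1$ satisfies $\langle\sigma,z\rangle=1$ whenever $W_{\theta,\sigma}\in\mathcal S$. Then $x(W_{\theta,\sigma})\le1-1/(4\sqrt q)$ for at least half of all $\sigma\in\{\pm1\}^q$.

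The hypothesis of item 3 holds with high probability until the displayed group has supplied linearly many samples.

**Lemma 4.5.** There is an absolute constant $\kappa\in(0,1/4]$ with the following property. Given at most $\kappa q$ independent uniform vectors in $\{\pm1\}^q$, with probability at least $1-2e^{-\kappa q}$ some $z$ with $\|z\|_2\le1$ has inner product one with all of them.

### 4.3 The Distribution

We now choose probabilities so that the display changes before its group has supplied $\kappa q$ samples. Put
$$U_0=\frac{\kappa qK^2}{12B},\qquad U_\ell=U_0\Big(\frac{1+1/L}{2}\Big)^{\ell},\qquad p_\ell=\frac{2r}{U_\ell}.$$
The distribution $\mathcal D$ has three parts.

- Mass $1/2$ is spread uniformly over all work coalitions.
- Each $T_{\pi,a}$ with $|\pi|=\ell$ has mass $\mu_\ell$, defined by $1-(1-\mu_\ell)^B=p_\ell$.
- The remaining mass is spread uniformly over the scaffold.

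Appendix C checks that this is well defined. Timer $\pi$ runs for about $U_{|\pi|}/2$ steps, so it divides the time allowed for prefix $\pi$ almost evenly between $\pi0$ and $\pi1$. The factor $1+1/L$ absorbs the timing error and costs only a constant over all $L$ levels.

Call a step *clean* if its iterate violates no scaffold coalition. A clean iterate is optimal for $\mathrm{LP}(\mathcal S^t\cup\mathcal G)$, so Lemma 4.4 applies even if the scaffold was never seeded. The display of such a step is that of $\xi(\mathcal S^t)$. Call a sample *stray* if it belongs to the random seed or is drawn in a step that is not clean.

**Lemma 4.6.** Use any seed from Theorem 4.1(a) when $h_0=0$, and the seed $\mathcal G$ otherwise. With probability at least $0.98$, there are at most $qK/L^9$ stray samples, and each display occurs in at most $U_L$ clean steps among the first $\lfloor U_0\rfloor$ steps.

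Together, these lemmas keep half of the displayed group underpaid in every clean step of a run lasting $\Omega(qK^2)=\Omega(n/\delta^2)$ calls.

## 5 Conclusions

For small $\delta$ and $n\ge\mathrm{polylog}(1/\delta)$, sampling-based CG takes $\widetilde\Theta(n/\delta)$ rounds and $\widetilde\Theta(n/\delta^2)$ calls in the worst case. The loss relative to one-shot sampling comes from discarding coalitions that were satisfied when drawn. It can be removed without further calls: store every evaluated coalition, and re-solve until no stored coalition is violated before sampling again. The egalitarian iterate is then the solution covered by Proposition 2.3.

Our bounds differ by a factor of $\log(1/\delta)$, which we have not closed. The lower bound is asymptotic, with unoptimized constants, and uses a non-uniform distribution. It does not contradict the experiments of [1], which sample uniformly with $n\le32$, and it does not cover their LLM-based oracle. The worst-case cost under uniform sampling remains open.

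## A Appendix for Section 2: Setting and Background

**Proof of Proposition 2.3.** The egalitarian solution is the unique lexicographic minimizer of $(\varepsilon,\|u\|_2^2)$ over a subset of the $n$-dimensional domain $\Delta\times[0,\infty)$. The lexicographically smaller points of the domain form a convex set that misses the intersection of the constraints. The constraints themselves have a common point. By Helly's theorem, at most $n$ of them already exclude all smaller points, and hence determine the same solution.

Among $M+1$ samples, at most $n$ can therefore be violated by the solution computed from the other $M$. Exchangeability gives the bound $n/(M+1)$, and Markov's inequality gives the last claim. ∎

## B Appendix for Section 3: An Upper Bound for Constraint Generation

**Proof of Theorem 3.1.** The sets $A(u,\varepsilon)$ are preimages of homogeneous halfspaces under $S\mapsto(\mathbf 1_S,1,v(S))$, so their VC dimension is at most $d=n+2$. For a large absolute constant $C_1$, set
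$$k=\lceil C_1(B\delta+\Lambda)\rceil,\qquad R=\Big\lfloor\frac1\delta+\frac{4k}{B\delta^2}\Big\rfloor+1,\qquad M=RB.$$
Then $d\le M\le6k/\delta^2$.

Whether a step is $\delta$-bad is determined before its samples are drawn. We may therefore supply bad steps from one i.i.d. sequence and all other steps from a second one. Condition on the second sequence, the seed and the private randomness.

Let $A_1,\dots,A_R$ be the violation sets of the first $R$ bad steps, padded with empty sets if there are fewer. Write the first $M$ terms of the first sequence as $X_{t,b}$, with $t\le R$ and $b\le B$. Then $A_t$ depends only on batches before $t$. Since added constraints remain satisfied,
$$X_{s,b}\notin A_s\cap A_t\qquad\text{for all }s<t\text{ and all }b.\tag{2}$$

*The overlaps are small.* Let $E$ be the event that $B\sum_{s<t}\mathcal D(A_s\cap A_t)\ge2k$ for some $t\le R$. Draw independent ghost samples $X'_{s,b}$ from $\mathcal D$. Let $E'$ be the event that, for some $t$, at least $k$ positions $(s,b)$ with $s<t$ have $X'_{s,b}\in A_s\cap A_t$.

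Given real samples in $E$ and a witnessing $t$, this count is a sum of independent indicators with mean at least $2k\ge8$. Chebyshev's inequality gives $\Pr(E')\ge\Pr(E)/2$.

To bound $\Pr(E')$, first draw two coalitions for every position. Then toss independent fair coins to decide which one is real. Condition on the $2M$ coalitions. By Sauer's lemma, violation sets have at most $(2eM/d)^d$ traces on them.

Fix a trace $A$ and reveal the coins in order. Call $(s,b)$ *critical* if at least one of its two coalitions lies in $A_s\cap A$. This is determined before its coin is revealed. At a critical position, the real sample avoids $A_s\cap A$ with conditional probability at most $1/2$.

If $E'$ is witnessed by an $A_t$ with trace $A$, then at least $k$ critical positions precede batch $t$. By (2), the real sample avoids $A_s\cap A$ at each of the first $k$ of them. This has probability at most $2^{-k}$. Hence
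$$\Pr(E)\le2\Big(\frac{12ek}{d\delta^2}\Big)^d2^{-k}\le2\cdot2^{-k/2}\le\frac\gamma2.$$
The last two inequalities hold for large $C_1$, because $k/d\ge(C_1/3)\log(1/\delta)$ and $k\ge C_1\log(1/\gamma)$.

*There are few bad steps.* Suppose $E$ fails. Let $R'\le R$ count the nonempty sets $A_t$, and put $P=\sum_t\mathcal D(A_t)\ge\delta R'$. By Cauchy–Schwarz,
$$P^2\le\mathbb E_{S\sim\mathcal D}\Big(\sum_t\mathbf 1[S\in A_t]\Big)^2\le P+\frac{4kR'}B\le P\Big(1+\frac{4k}{B\delta}\Big).$$
Thus $P\le1+4k/(B\delta)$ and $R'\le P/\delta<R$. The entire run has fewer than $R$ bad steps, and they make at most $M=O(B/\delta+\Lambda/\delta^2)$ calls.

*There are few additions.* Let $Y$ count the positions with $X_{t,b}\in A_t$. Successive conditioning gives $\mathbb E\exp(Y-(e-1)BP)\le1$. Except with probability $\gamma/2$, we therefore have $Y\le2BP+\log(2/\gamma)$. When $E$ fails, this is $O(B+\Lambda/\delta)$. ∎

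**Proof of Corollary 3.2.** Apply Theorem 3.1 with $B=1$, $\delta=(\log m)/(2m)$ and failure probability $\gamma/2$. Every round except an accepting one adds a coalition. Hence at most $O(m(n+\log(1/\gamma)))$ rounds have violation above $\delta$.

Every other round accepts with conditional probability at least $(1-\delta)^m\ge e^{-2\delta m}=1/m$. The probability of more than $\lceil m\log(2/\gamma)\rceil$ such rounds is at most $\gamma/2$. ∎

## C Appendix for Section 4: A Lower Bound for Binary Value Functions

### C.1 Optimal Payments

**Proof of Lemma 4.3.** Put $s=(1-x(w))_+$, $s_k=x(f_k)+x(f'_k)$ and $t_k=s_k+x(g_k)$. Feasibility gives $s_1\ge s$ and $t_k\ge1$. Averaging the two four-creator constraints at stage $k$ gives
$$s_{k+1}\ge s_k/2-(t_k-1).$$
Therefore $s_{h+1}\ge2^{-h}s-\sum_{k\le h}(t_k-1)$. The total payment $\sum_{k\le h}t_k+s_{h+1}$ is at least $h+2^{-h}s$. Equality is attained by $x(f_k)=x(f'_k)=2^{-k}s$ and $x(g_k)=1-2^{1-k}s$. ∎

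**Proof of Lemma 4.4.** Write $\xi=\xi(\mathcal S)$, $\lambda_j=2^{-h_0}4^{-j}$ and $\lambda=\lambda_{J+1}$.

*Reducing the objective.* Leftover creators are paid zero, and Lemma 4.3 eliminates the gadget creators. For $a=1,2$, put $y_a=x(P_a)$. Bank $b_a$ then contributes $x(b_a)+\lambda(1-x(b_a))_+$, which increases with $x(b_a)$. Its optimal payment is therefore $(1-y_a)_+$. The objective becomes $V_0+\sum_jF_j+H$, where
$$F_j=x(j^0)+x(j^1)-1+\lambda_j\big(1-x(j^0)\big)_+,$$
$$H=\sum_{a=1}^2\big[\lambda\min\{y_a,1\}+(y_a-1)_+\big].$$
Here $V_0$ is $J+2$ plus the sum of the gadget lengths. Paying $1/q$ to every worker pays every $R_\sigma$ exactly one and gives $H=2\lambda$. Call this the *uniform* worker payment.

*Comparing the bits with $\xi$.* Define
$$\alpha_j=x(j^1)-\xi_j,\qquad\beta_j=x(j^0)-(1-\xi_j),\qquad d_j=(\alpha_j)_++(\beta_j)_+.$$
The pair constraint gives $\alpha_j+\beta_j\ge0$. Since $\lambda_j\le1/2$,
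$$F_j(x)-F_j(\xi)\ge(1-\lambda_j)(\alpha_j+\beta_j)+\lambda_j\alpha_j\ge\lambda_j(2\alpha_j+\beta_j).$$
If $\alpha_j\ge0$, then $\alpha_j+\beta_j\ge(\beta_j)_+$, so $2\alpha_j+\beta_j\ge d_j$. If $\alpha_j<0$, then $\beta_j=d_j$ and $\xi_j=1$. In that case the coalition from (F3) gives $\alpha_j\ge-\sum_{k<j}d_k$. In both cases,
$$F_j(x)-F_j(\xi)\ge\lambda_j\Big(d_j-2\sum_{k<j}d_k\Big).\tag{3}$$

*Repairing the workers.* Replace the bit payments of $x$ by those of $\xi$. This satisfies the pair constraints, the timer coalitions in $\mathcal S$ by (F2), and every work group other than $\theta$.

Put $\bar d=\sum_jd_j$. Since $x(Q_\theta)\le\bar d$, we have $x(R_\sigma)\ge1-\bar d$ whenever $W_{\theta,\sigma}\in\mathcal S$. Let $\rho=(1-y_1)_++(1-y_2)_+$ be the unused capacity.

- If $\rho\ge2\bar d$, add a total of $2\bar d$ within this capacity, giving equal amounts to $(i,+1)$ and $(i,-1)$ for each $i$. Every $R_\sigma$ gains $\bar d$, and $H$ increases by $2\lambda\bar d$.
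- If $\rho<2\bar d$, then $H\ge\lambda(2-\rho)>2\lambda-2\lambda\bar d$. Switching to the uniform worker payment increases $H$ by at most $2\lambda\bar d$.

In both cases the new point is feasible. By (3), the objective has decreased by at least
$$\sum_{k=1}^Jd_k\Big(\lambda_k-2\sum_{j=k+1}^{J+1}\lambda_j\Big)\ge\frac13\sum_{k=1}^J\lambda_kd_k.$$
Optimality of $x$ forces every $d_k$ to vanish. Together with $\alpha_k+\beta_k\ge0$, this proves item 1. Item 2 follows from $F_j(\xi)=\lambda_j\xi_j$ and $0\le H\le2\lambda$.

*The displayed group.* By item 1, the worker payments of $x$ minimize $H$ subject to $x(R_\sigma)\ge1$ for all $W_{\theta,\sigma}\in\mathcal S$. We exhibit a feasible worker payment $x'$.

Let $y=1-1/(4\sqrt q)$. For each $z_i\ne0$, pay $|z_i|/(2\sqrt q)$ to worker $(i,\operatorname{sign}z_i)$. These payments total at most $1/2$. Then add equal amounts to both members of worker pairs until $x'(P_1)=x'(P_2)=y$. We obtain
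$$x'(R_\sigma)=y+\frac{\langle\sigma,z\rangle}{4\sqrt q},$$
which equals one for every required $\sigma$. Hence
$$\lambda(y_1+y_2)\le H(x)\le H(x')=2\lambda y.$$
For every $\sigma$, it follows that $x(R_\sigma)+x(R_{-\sigma})=y_1+y_2\le2y$. Since $x(Q_\theta)=0$, at least one of $W_{\theta,\sigma}$ and $W_{\theta,-\sigma}$ is paid at most $y$. This proves item 3. ∎

**Proof of Lemma 4.5.** We use the following case of [16, Theorem 4.6.1]. There is an absolute constant $C_2$ such that, for $t\le q$ and $s\ge0$, a $q\times t$ matrix $\Sigma$ of independent uniform signs has smallest singular value at least $\sqrt q-C_2(\sqrt t+s)$ with probability at least $1-2e^{-s^2}$.

Take the given vectors as columns, set $s=\sqrt{\kappa q}$, and choose $\kappa\le1/4$ with $2C_2\sqrt\kappa\le1/2$. The smallest singular value is then at least $\sqrt q/2$. The minimum-norm solution of $\Sigma^\top z=\mathbf 1$ satisfies $\|z\|_2\le2\sqrt{t/q}\le1$. ∎

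### C.2 The Random Run

Take $C=31$, and take $c$ small enough that $L$ exceeds any absolute constant needed below. Terms written $o(1)$ tend to zero as $L\to\infty$, uniformly in the other parameters. The hypotheses of Theorem 4.1 imply
$$n\ge L^{30},\qquad n/5\le q\le n/4,\qquad B\le Z\le qK/L^{30}.$$

The construction uses at most $n/2$ workers. It uses $O(J(J+h_0))=O(L^{10}+L^5\log n)$ other creators, so it fits within $n$ creators. The same expression bounds $G:=|\mathcal G|$.

For $0\le\ell\le L$ we have $U_\ell\ge U_0/K$. Hence $p_\ell\le24rB/(\kappa qK)\le1/2$, and
$$\mu_\ell\le\frac{-\log(1-p_\ell)}B\le\frac{48r}{\kappa qK}.\tag{4}$$
There are fewer than $Kr$ timer coalitions, so their total mass is at most $48r^2/(\kappa q)\le1/4$. Thus $\mathcal D$ is well defined, and each scaffold coalition has mass at least $1/(4G)$. Finally,
$$BU_L\le3BU_0/K=\kappa qK/4.\tag{5}$$

We repeatedly use one standard fact. Suppose the decision to select each sample is made before that sample is drawn. Then the selected samples form an initial segment of an i.i.d. sequence, which we extend with fresh draws if necessary. Losing singletons in the seed impose no constraint, and we ignore them.

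**Proof of Lemma 4.6.**

*Stray samples.* With seed $\mathcal G$ there are none. Otherwise $h_0=0$ and $G=O(L^{10})$. Each unclean step adds a new scaffold coalition with conditional probability at least $1/(4G)$. There are at most $G$ such additions, so the expected number of unclean steps is at most $4G^2$. By Markov's inequality, with probability at least $0.99$ the number of stray samples is at most
$$(400G^2+1)Z\le qK/L^9.$$

Consider the first $\lfloor qK/L^9\rfloor$ terms of the stray sequence. By (4), the expected number belonging to a given timer is at most $48r^2/(\kappa L^9)\le1$. The probability that at least $L^2$ belong to it is therefore at most $1/(L^2)!$. The only winning singleton is $T_{\emptyset,1}$. By a union bound, with additional failure probability $o(1)$, each timer receives at most $L^2$ coalitions outside clean steps.

*Timer lengths.* Fix $\pi$ of length $\ell<L$. Call a clean step *active* if its display starts with $\pi0$. By Lemma 4.4 and (F2), exactly one coalition of timer $\pi$ is violated in an active step. None is violated in any other clean step. An active step adds the violated coalition with conditional probability $p_\ell$, which we call a *success*.

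The success indicators extend to an i.i.d. Bernoulli$(p_\ell)$ sequence. By Chernoff bounds, both of the following hold except with probability $2\exp(-\Omega(r/L^2))=2\exp(-\Omega(L^2))$:

- The first $\lfloor(1+1/L)r/p_\ell\rfloor$ terms contain at least $r$ successes.
- The first $\lfloor(1-1/L)r/p_\ell\rfloor$ terms contain fewer than $(1-1/(2L))r$ successes.

There are fewer than $2^L$ timers, so both statements hold for all of them with probability $1-o(1)$.

*Time spent on each display.* Assume all the preceding events. Let $\tau(\pi)$ count the clean steps among the first $\lfloor U_0\rfloor$ steps whose display starts with $\pi$. We prove $\tau(\pi)\le U_{|\pi|}$ by induction. The empty string is immediate.

Let $|\pi|=\ell<L$. After $r$ successes timer $\pi$ is complete, and by (F1) the display never starts with $\pi0$ again. Hence
$$\tau(\pi0)\le(1+1/L)r/p_\ell=U_{\ell+1}.$$
If $\tau(\pi1)>0$, then timer $\pi$ was completed within the period considered. This required at least $r-L^2\ge(1-1/(2L))r$ successes. Therefore $\tau(\pi0)\ge(1-1/L)U_\ell/2$, and
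$$\tau(\pi1)=\tau(\pi)-\tau(\pi0)\le U_\ell-(1-1/L)U_\ell/2=U_{\ell+1}.$$
This completes the induction. The total failure probability is $0.01+o(1)\le0.02$. ∎

**Proof of Theorem 4.1.** Use the seeds of Lemma 4.6. Fix $\theta\in\{0,1\}^L$. Call a sample *$\theta$-relevant* if it is stray or is drawn in a clean step with display $\theta$. Only a $\theta$-relevant sample can contribute a coalition of group $\theta$, because every other clean iterate pays $Q_\theta$ at least one.

The $\theta$-relevant samples extend to an i.i.d. sequence. Among its first $\lfloor\kappa qK/2\rfloor$ terms, the number in group $\theta$ is binomial with mean at most $\kappa q/4$. It is at most $\kappa q$ except with probability $e^{-\Omega(q)}$. Conditional on the positions of these terms, their sign vectors are independent and uniform. Lemma 4.5 therefore supplies a vector $z$ for all of them, except with probability $2e^{-\kappa q}$. Since $Ke^{-\Omega(q)}=o(1)$, such vectors exist for all $\theta$ simultaneously with probability $1-o(1)$.

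On the event of Lemma 4.6, inequality (5) shows that the seed and the first $\lfloor U_0\rfloor$ steps contain at most
$$qK/L^9+\kappa qK/4\le\kappa qK/2$$
$\theta$-relevant samples. Hence the hypothesis of Lemma 4.4(3) holds at every clean step in this period. At each such step,
$$\Pr_{S\sim\mathcal D}\Big[x(S)\le1-\frac1{4\sqrt q}\Big]\ge\frac1{4K}>\delta.\tag{6}$$
Every coalition in the support of $\mathcal D$ is winning, so these steps are $\delta$-bad.

*Part (a).* An unclean step has violation at least $1/(4G)$. This exceeds $\delta$, because $G=O(L^{10})$ and $\delta\le2^{-L}$. Thus all of the first $\lfloor U_0\rfloor$ steps are $\delta$-bad.

*Part (b).* The seed $\mathcal G$ has size at most $\log^C(n/\delta)$, and every step is clean. Put $V=V(\mathcal S^t)\ge1$. The family of all listed coalitions has the same covering value as the full game. By Lemma 4.4(2) and $2^{-h_0}\le1/n$,
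$$1-\varepsilon^*\ge\frac1{V+1/n}\ge\frac{1-1/n}V.$$
Since $u^t=x/V$, each coalition counted in (6) satisfies
$$v(S)-\varepsilon^*-u^t(S)\ge\frac1V\Big(\frac1{4\sqrt q}-\frac1n\Big)\ge\frac1{4\sqrt n\,V}>\zeta.$$
The last inequality uses $V=O(L^{10}+L^5\log n)$. Hence $\mathrm{viol}(u^t,\varepsilon^*+\zeta)>\delta$ throughout the first $\lfloor U_0\rfloor$ steps.

*Counting calls and additions.* In both parts, these steps draw $M=B\lfloor U_0\rfloor$ samples, where
$$\kappa qK^2/24\le M\le qK^2.$$
With probability $1-o(1)$, at least $M/3$ of them are work coalitions. The probability that two of those coincide is at most $M^22^{-q}=o(1)$. Thus $\Omega(n/\delta^2)$ distinct coalitions are evaluated.

When $B=1$, each $\delta$-bad step adds a new coalition with conditional probability greater than $\delta$. These indicators dominate independent Bernoulli$(\delta)$ variables. Except with probability $o(1)$, the $M$ bad steps therefore add at least $\delta M/2=\Omega(n/\delta)$ coalitions.

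The total failure probability is at most $0.02+o(1)\le0.1$. Decreasing $c$ if necessary completes the proof. ∎

**Proof of Corollary 4.2.** Until it stops, the HPT algorithm follows the process of Definition 2.2 with $B=1$. On the event of Theorem 4.1(a), accepting before the stated counts are reached means accepting an iterate with violation above $\delta$. This has probability at most $T(1-\delta)^m\le\gamma$. ∎
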